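# Determinantal Sampling and Semi-parametric Regression in the Complex Plane Take Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Determinantal point processes (DPPs) select good landmarks for regression, but general-purpose samplers take at least quadratic time in the number of landmarks. We remove this cost for polynomial and rational models in the complex plane. The model has a polynomial trend of any degree and a Cauchy-type kernel, and it is defined by $N$ arbitrary weighted points with coordinates of polylogarithmic length. We sample its partial-projection DPP, to inverse polynomial accuracy, in $N^{1+o(1)}$ bit operations. We solve the regression problem itself in the same time, whatever its condition number. The key estimate shows that a determinantal sample implicitly preconditions least squares, so that sampling and regression can call each other on smaller problems. As an application, the eigenvalues of a $k\times k$ Ginibre matrix, and of general random normal matrix models, are sampled in time $k^{1+o(1)}$.

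## 1. Introduction

A semi-parametric model adds a penalized kernel term to an unpenalized trend. Fanuel, Schreurs and Suykens [17] showed that such a model comes with a natural random design: interpolating at the points of a suitable DPP reproduces the penalized regressor on average. They end on the main obstacle to using this design, which is the cost of drawing it. They also propose a preconditioner built from the sample, and support it by experiments. This paper studies the two questions together, and finds that each helps to answer the other.

**Determinantal sampling.** A random subset $S$ of a finite set is a DPP with Hermitian marginal kernel $P$ if $\Pr(U\subseteq S)=\det P_{UU}$ for all $U$. Let $V$ have full column rank, let $K\succeq0$ and let $\lambda>0$. The partial-projection process $DPP(K/\lambda,V)$ of [6] has marginal kernel
$$
P=\mathbb P_V+\widetilde K(\widetilde K+\lambda\mathbb I)^{-1},\qquad \widetilde K=\mathbb P_{V^\perp}K\,\mathbb P_{V^\perp}.\tag{1.1}
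$$
For $K=0$ this is volume sampling.

**A semi-parametric model in the plane.** Take data points $z_i\in\mathbb C$ with weights $w_i>0$, and poles $\xi_j\in\mathbb C$ with masses $\nu_j>0$. All these points are distinct, and $N$ is their total number. For any $p$ not exceeding the number of data points, put
$$
V_{il}=\sqrt{w_i}\,z_i^{\,l}\quad(0\le l<p),\qquad F_{ij}=\frac{\sqrt{w_i\nu_j}}{z_i-\xi_j},\qquad K=FF^*.
$$
The regression problem is
$$
\min_{\alpha,\beta}\ \|y-V\beta-F\alpha\|^2+\lambda\|\alpha\|^2.\tag{1.2}
$$
Fits by a polynomial plus prescribed poles are used, for example, in fast Laplace solvers [18]. Equally spaced poles on the unit circle give a quadrature of the Szegő kernel $1/(1-z\overline{z'})$. For real data, poles on two horizontal lines give a quadrature of the kernel $1/(1+(x-x')^2)$, up to scale.

Without poles, (1.2) is weighted polynomial least squares, and the DPP is the discrete Coulomb gas
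$$
\Pr(S)\propto\prod_{i\in S}w_i\prod_{\{i,j\}\subseteq S}|z_i-z_j|^2,\qquad |S|=p.\tag{1.3}
$$
Its interaction has infinite range. The matrix $V$ may be exponentially ill-conditioned, and orthogonal polynomials in the plane generally have no short recurrence.

### 1.1. Contributions

**Sampling and regression in almost linear time.** Let $\Lambda$ be, up to a constant, $\log(N/\varepsilon)$ plus the bit length of the input numbers. Our main result, Theorem 5.5, samples $DPP(K/\lambda,V)$ within total variation distance $\varepsilon$ in
$$
N\cdot\exp\!\Big(O\big(\sqrt{\log N\,\log\Lambda}\big)\Big)\cdot\Lambda^{O(1)}\tag{1.4}
$$
bit operations. In the same time it computes the fitted values of (1.2) with error $\varepsilon\|y\|$. The bound is $N^{1+o(1)}$ whenever $\Lambda=N^{o(1)}$. It does not depend on the degree $p$, the sample size or the condition number, and no regularity of the points is assumed.

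**Implicit preconditioning.** Draw a volume sample from *any* design with $n$ rows, and multiply the selected rows by $t$. Theorem 4.1 shows that all the other rows then have total leverage at most about $n/t$. The sample, together with about $n/t$ further rows, is therefore a preconditioner with condition number $O(t^2)$. Using it takes about $t$ iterations, each on a problem that is about $t$ times smaller. This balance gives the exponent $1+o(1)$.

**Random matrices.** Corollary 5.6 samples the continuous gas with density proportional to $\prod_{i<j}|z_i-z_j|^2\prod_ie^{-kQ(z_i)}$ in time $k^{1+o(1)}$, for every efficiently computable, confining $C^2$ potential $Q$. For $Q(z)=|z|^2$, this produces the spectrum of a Ginibre matrix in far less time than it takes to write the matrix down.

### 1.2. Related work

The classical DPP sampler [20] has cubic cost. Intermediate sampling reduces the dependence on $N$ [2, 5, 13], but remains polynomial in the sample size $k$. Anari, Liu and Vuong [3] obtain $\widetilde O(Nk^{\omega-1})$ operations for a first sample and $\widetilde O(k^\omega)$ for later ones, where $\omega$ is the matrix multiplication exponent. For (1.3), the mixing bound of Cryan, Guo and Mousa [12] gives $\widetilde O(Nk)$ by moving one point at a time. Tridiagonal models [15] cover classical weights on the real line. Planar gases are simulated by dense linear algebra or by Markov chains such as those in [10].

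For least squares on general complex nodes, the standard stable method costs $O(Nk^2)$ [8]. A superfast solver is known for nodes on a circle [27], where off-diagonal blocks have low numerical rank. For general planar nodes and $k$ proportional to $N$, we know of no earlier subquadratic algorithm for either sampling or regression.

Several of our tools are borrowed.

- Recursive preconditioning comes from Laplacian solvers [25]. Scaling up a basis and sampling the remaining rows is the method of Koutis, Miller and Peng [22]. Here a determinantal sample replaces their low-stretch spanning tree.
- Preconditioners with $k+O(k/t)$ rows and condition number $t^2$ are known to exist for general matrices [21]. Our problem is to find and apply them in almost linear time.
- The first-moment case of Theorem 4.1 is in [4, 14], and related minor expansions appear in [7].
- Lemmas 5.1 and 5.2 adapt [24] and [11]. The chain of Section 5.2 is that of [2, 3], which we analyse by path coupling [9].
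- Fast Lagrange interpolation goes back to [16, 19].

### 1.3. Organization of the paper

Section 2 defines a class of problems closed under conditioning and duality. Section 3 places (1.2) in this class and discusses interpolation. Section 4 proves the preconditioning estimate. Section 5 gives the recursion and the application to random matrices. The Appendix contains the quoted results and the rounding analysis.

### 1.4. Notations

We write $A^*$ for the conjugate transpose and $\preceq$ for the semi-definite order. The norm $\|\cdot\|$ is Euclidean or spectral. The projectors onto the range of $V$ and onto its orthogonal complement are $\mathbb P_V$ and $\mathbb P_{V^\perp}$. Implied constants are absolute unless stated otherwise.

## 2. Polynomial ensembles and definitions

**Definition 2.1 (instance).** An instance $\mathcal I$ consists of $n$ distinct nodes $(z_i)_{i\in E}$, nonzero complex multipliers $(d_i)_{i\in E}$ and a rank $0\le k\le n$. Its corank is $n-k$. Its space is
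$$
W=\{(d_ig(z_i))_{i\in E}:\ g\text{ a polynomial of degree}<k\}.
$$
We write $\Pi$ for the orthogonal projector onto $W$. The DPP with marginal kernel $\Pi$ is
$$
\mu(S)\propto\prod_{i\in S}|d_i|^2\prod_{\{i,j\}\subseteq S}|z_i-z_j|^2,\qquad|S|=k.\tag{2.1}
$$

Fix any basis of the polynomials. Let $v_i^*$ be the row that represents $g\mapsto d_ig(z_i)$, and put $G=\sum_iv_iv_i^*$. The leverage score of node $i$ is $\Pi_{ii}=v_i^*G^{-1}v_i$.

A *reweighted restriction* $\mathcal I'$ has nodes $E'\subseteq E$, multipliers $\rho_id_i$ with $\rho_i>0$, and the same rank. Its Gram matrix is $G'=\sum_{i\in E'}\rho_i^2v_iv_i^*$, and its projector is $\Pi'$. Inequalities between $G$ and $G'$ do not depend on the basis.

**Lemma 2.2 (conditioning and duality).** *Let $S\sim\mu$.*

*(a) Given $U\subseteq S$, the set $S\setminus U$ has the law of the instance on $E\setminus U$ with rank $k-|U|$ and multipliers $d_i\prod_{l\in U}(z_i-z_l)$.*

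*(b) Let $\mathcal I^\sharp$ be the instance on $E$ with rank $n-k$ and multipliers $1/\big(d_i\prod_{l\ne i}(z_i-z_l)\big)$. Then $\mathbb I-\Pi=\overline{\Pi^\sharp}$, and $E\setminus S$ has the law of $\mathcal I^\sharp$.*

*Proof.* Part (a) follows from (2.1). For (b), let $\deg g<k$ and $\deg h<n-k$. The sum
$$
\sum_i\frac{g(z_i)h(z_i)}{\prod_{l\neq i}(z_i-z_l)}
$$
is the coefficient of $z^{n-1}$ in the Lagrange interpolant of $gh$. It vanishes because $\deg gh\le n-2$. Counting dimensions gives $W^\perp=\overline{W^\sharp}$. The complement of $S$ has marginal kernel $\mathbb I-\Pi$, and conjugation does not change its principal minors. ∎

**Model of computation.** We count bit operations on a random access machine. The input has $N$ nodes in the unit disc, at mutual distances at least $2^{-B}$. The logarithms of the multipliers, or of $w_i,\nu_j,\lambda$, have modulus at most $2^B$. Input numbers can be read to any precision. For a target accuracy $0<\varepsilon<1/2$, set
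$$
\Lambda=\max\{\Lambda_0,\lceil B+\log(N/\varepsilon)\rceil\},\qquad\delta=e^{-\Lambda^2},
$$
where $\Lambda_0$ is a large absolute constant. These two parameters stay fixed throughout the recursion. A probability or total variation error of at most $e^{O(\Lambda)}\delta$ is called *negligible*.

Multipliers are stored through their logarithms modulo $2\pi\mathrm i$, with error $e^{-\Lambda^5}$. An error $\eta$ in the logarithms multiplies $W$ by a diagonal matrix within $O(\eta)$ of the identity. It therefore changes $\Pi$ by $O(\eta)$ in norm. By (2.1), it changes $\mu$ by $O(n\eta)$ in total variation. Neither bound involves a condition number. Other numbers have mantissas and exponents of $\Lambda^{O(1)}$ bits.

**Definition 2.3 (tasks).** A *task* on an instance is one of the following.

- **Sample:** draw $S\sim\mu$.
- **Prepare:** carry out the randomized preprocessing for Project.
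- **Project:** after Prepare, given any $y$, return $\Pi y$ with error at most $\eta\|y\|$.

We shall check that every call has $\eta\ge e^{-\Lambda^4}$. We describe each routine assuming that the tasks it calls are correct and that no negligible event occurs. The errors are added up in the proof of Theorem 5.5.

## 3. Basics of penalized regression and interpolation

### 3.1. The semi-parametric model is a restriction of an instance

**Proposition 3.1.** *There is an instance on the $N$ data points and poles whose projector has (1.1) as its block on the data points. The vector $Py$ is the fit of (1.2). The data points in a sample of this instance have law $DPP(K/\lambda,V)$.*

*Proof.* Suppose there are $m$ poles, and put $R(z)=\prod_j(z-\xi_j)$. The functions
$$
\sum_{l<p}\beta_lz^l+\sum_j\frac{\sqrt{\nu_j}\,\alpha_j}{z-\xi_j}
$$
are exactly the quotients $g/R$ with $\deg g<p+m$, and $\sqrt{\nu_j}\,\alpha_j=g(\xi_j)/R'(\xi_j)$. Take rank $p+m$, multiplier $\sqrt{w_i}/R(z_i)$ at $z_i$, and multiplier $\sqrt{\lambda/\nu_j}/R'(\xi_j)$ at $\xi_j$. Then
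$$
W=\{(V\beta+F\alpha,\ \sqrt\lambda\,\alpha)\}.
$$
Projecting $(y,0)$ onto $W$ is problem (1.2). Eliminating $\beta$ leaves ridge regression with design $\mathbb P_{V^\perp}F$, so the fit is $Py$. Finally, restricting a DPP to a subset restricts its marginal kernel. ∎

### 3.2. Fast interpolation

For $|S|=k$, let $T_S:\mathbb C^S\to\mathbb C^E$ send a vector to the element of $W$ that agrees with it on $S$. With the rows in $S$ listed first, Lagrange's formula gives
$$
T_S=\begin{pmatrix}\mathbb I\\A\end{pmatrix},\qquad A_{ij}=\frac{a_ib_j}{z_i-z_j},\tag{3.1}
$$
where
$$
a_i=d_i\prod_{l\in S}(z_i-z_l),\qquad \frac1{b_j}=d_j\prod_{l\in S\setminus j}(z_j-z_l).
$$

**Lemma 3.2.** *Let $\log(1/\eta)\le\Lambda^{O(1)}$. Each of the following can be computed in time $n\Lambda^{O(1)}$:*

*(a) the multipliers in Lemma 2.2 and Proposition 3.1;*

*(b) the vector $T_Sx$, with error at most $\eta\|e_i^*T_S\|\,\|x\|$ in coordinate $i$;*

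*(c) the vector $T_S^*y$, with error at most $\eta\|T_S\|\,\|y\|$.*

The proof is in Appendix A.2. The error in (b) is relative to each row, which will let us handle weights of very different sizes.

## 4. Implicit preconditioning of least squares with a determinantal design

The next result holds for every design, polynomial or not. The interpolation matrix $T_S$ and its lower block $A$ are defined whenever $\mu(S)>0$.

**Theorem 4.1 (implicit preconditioning).** *Let $W\subseteq\mathbb C^n$ be any $k$-dimensional subspace, and draw $S$ from its projection DPP $\mu$. For $t\ge1$,*
$$
\mathbb E\det(\mathbb I+t^{-2}A^*A)\le\sum_j\binom kj\binom{n-k}jt^{-2j}\le e^{n/t},\qquad\mathbb E\|T_S\|_F^2\le n^2.
$$
*Multiply the coordinates in $S$ by $t$. With probability at least $1-\delta$, the leverage scores outside $S$ then sum to at most $n/t+\log(1/\delta)$.*

*Proof.* The $k\times k$ minor of $T_S$ on the rows $S'$ has squared modulus $\mu(S')/\mu(S)$. By the Cauchy–Binet formula,
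$$
\det(\mathbb I+t^{-2}A^*A)=\sum_{|S'|=k}t^{-2|S'\setminus S|}\frac{\mu(S')}{\mu(S)}.
$$
Multiply by $\mu(S)$ and sum over the support of $\mu$. For a fixed $S'$, at most $\binom kj\binom{n-k}j$ sets $S$ have $|S'\setminus S|=j$. This proves the first inequality, coefficient by coefficient. Its right side is at most $(1+1/t)^k(1+1/t)^{n-k}\le e^{n/t}$.

The coefficient of $t^{-2}$ gives $\mathbb E\|A\|_F^2\le k(n-k)$, and the bound on $T_S$ follows.

After scaling, the total leverage outside $S$ is
$$
\operatorname{Tr}\big(A^*A(t^2\mathbb I+A^*A)^{-1}\big)\le\log\det(\mathbb I+t^{-2}A^*A),
$$
because $x/(1+x)\le\log(1+x)$. Apply Markov's inequality to the determinant. ∎

In particular, outside a negligible event, a sample satisfies
$$
\|T_S\|\le e^{\Lambda^2}.\tag{4.1}
$$
Values on $S$ are thus coordinates in which $\Lambda^{O(1)}$ bits suffice.

**Lemma 4.2 (preconditioned projection).** *Suppose that $S$ satisfies (4.1). Let $\mathcal I'$ be a reweighted restriction containing $S$, with $\rho_i=t\in[1,N]$ on $S$ and*
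$$
\tfrac12G\preceq G'\preceq\tfrac32t^2G.
$$
*For $e^{-\Lambda^4}\le\eta\le1/2$, Project on $\mathcal I$ takes time $tn\Lambda^{O(1)}$, plus $t\Lambda^{O(1)}$ calls to Project on $\mathcal I'$ with accuracy $\eta e^{-O(\Lambda^2)}$.*

This is Chebyshev iteration. The proof is in Appendix A.3.

## 5. Large scale sampling and regression

### 5.1. Preliminary results about leverage scores

**Lemma 5.1.** *Let $\mathcal I'$ be a reweighted restriction of $\mathcal I$, and put $\tau_i=v_i^*G'^{-1}v_i$ for $i\in E$. In time $n\Lambda^{O(1)}$, plus $\Lambda^{O(1)}$ tasks on $\mathcal I'$, one can compute numbers $\hat\tau_i\in[\tau_i/2,3\tau_i/2]$ for all $i\in E$.*

*Proof.* Let $h\in\{\pm1\}^{E'}$ be uniform. Let $g$ be the polynomial whose weighted values in $\mathcal I'$ are $\Pi'h$. If $X$ is the design matrix of $\mathcal I'$, then
$$
d_ig(z_i)=v_i^*G'^{-1}X^*h.
$$
This is a linear form in $h$ with squared norm $\tau_i$. Apply Lemma A.2 to its real and imaginary parts. The average of $|d_ig(z_i)|^2$ over $\Lambda^3$ independent draws is then within $\tau_i/4$ of $\tau_i$ for every $i$.

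To evaluate $g$, draw a sample $S'$ of $\mathcal I'$, with interpolation matrix $T'$. Interpolate from $S'$ to $E$, using the multipliers of $\mathcal I'$ on $S'$. The row that returns $d_ig(z_i)$ has squared norm
$$
\max_{f\neq0}\frac{|d_if(z_i)|^2}{\sum_{l\in S'}|\rho_ld_lf(z_l)|^2}\le\|T'\|^2\tau_i\le e^{2\Lambda^2}\tau_i,
$$
where $f$ ranges over polynomials of degree less than $k$. Run Project and Lemma 3.2(b) with $\eta=e^{-2\Lambda^2}$. The error in $d_ig(z_i)$ is $O(\sqrt n\,e^{-\Lambda^2})\sqrt{\tau_i}$, which is small enough. ∎

**Lemma 5.2 (sparsification around a basis).** *Let $|S|=k$ and $s\ge1$, with $\sum_{i\notin S}\Pi_{ii}\le s$. One can compute*

*(a) numbers $q_i\in[1/n,1]$ with $q_i\ge\Pi_{ii}$ and $\sum_iq_i\le k+s\Lambda^{O(1)}$;*

*(b) a reweighted restriction with at most $k+s\Lambda^{O(1)}$ nodes, with $\rho_i=1$ on $S$ and $\frac12G\preceq G'\preceq\frac32G$.*

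*The cost is $n\Lambda^{O(1)}$, plus $\Lambda^{O(1)}$ tasks on reweighted restrictions with at most $k+s\Lambda^{O(1)}$ nodes. Condition (4.1) is not required.*

*Proof.* Put $E_0=E\setminus S$ and $J=\lceil\log_2n\rceil+3$. Form $E_{j+1}$ by keeping each element of $E_j$ independently with probability $1/2$. Let $G_j$ be the Gram matrix of $S\cup E_j$, and let $G_S$ be that of $S$.

Fix $j<J$ and condition on $E_j$. For $i\in E_j$, put $x_i=v_i^*G_{j+1}^{-1}v_i$. Let $\theta_i$ be the leverage score of $i$ within $S\cup E_{j+1}\cup\{i\}$. It equals $x_i$ if $i\in E_{j+1}$, and $x_i/(1+x_i)$ otherwise. Hence $\min(1,x_i)\le2\theta_i$. Moreover, $\theta_i$ is independent of the event $i\in E_{j+1}$, so
$$
\mathbb E\sum_{i\in E_j}\theta_i=2\,\mathbb E\sum_{i\in E_{j+1}}\theta_i
=2\,\mathbb E\big[k-\operatorname{Tr}(G_SG_{j+1}^{-1})\big]\le2\big[k-\operatorname{Tr}(G_SG^{-1})\big]\le2s.
$$
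By Markov's inequality, with probability at least $3/4$,
$$
E_J=\emptyset\qquad\text{and}\qquad\sum_{i\in E_j}\min(1,x_i)\le32sJ\quad\text{for every }j<J.\tag{5.1}
$$

Abandon the attempt if $E_J\ne\emptyset$. Otherwise start from $G'_J=G_S$ and work towards $j=0$. Suppose that we have a reweighted restriction with $\frac12G_{j+1}\preceq G'_{j+1}\preceq\frac32G_{j+1}$. Lemma 5.1 gives $\hat\tau_i\in[x_i/3,3x_i]$. For $i\in E_j$, put $q_i=\min(1,3\hat\tau_i+1/n)$. Then
$$
v_i^*G_j^{-1}v_i\le\min(1,x_i)\le q_i\le9\min(1,x_i)+1/n.
$$
Abandon the attempt if $\sum_{i\in E_j}q_i>289sJ$. This does not happen under (5.1).

Keep $S$, and keep each $i\in E_j$ independently with probability $\chi_i=\min(1,\Lambda^3q_i)$ and weight $\rho_i^2=1/\chi_i$. The resulting matrix $G'_j$ has mean $G_j$. After multiplication by $G_j^{-1/2}$ on both sides, each summand with $\chi_i<1$ has norm at most $\Lambda^{-3}$. The deterministic summands can be split into pieces of that size. Lemma A.1 gives $\frac12G_j\preceq G'_j\preceq\frac32G_j$. By the scalar Chernoff bound, at most $578sJ\Lambda^3$ nodes of $E_j$ are kept. Both statements fail with negligible probability.

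At $j=0$ we obtain (b), and also (a) after setting $q_i=1$ on $S$. We make up to $\Lambda^2$ attempts. The probability that all of them are abandoned is negligible. ∎

### 5.2. Interlude: sampling from a short list of candidates

We state this step for general measures, because it is used again in Section 5.5. Let $\sigma$ be a probability measure on a set $Z\subseteq\mathbb C$, and let $h>0$ on $Z$. Suppose that the polynomials of degree less than $k$ have an orthonormal basis $u=(u_0,\dots,u_{k-1})^\top$ in $L^2(h\sigma)$, with
$$
h(z)\|u(z)\|^2\le M\qquad(z\in Z).\tag{5.2}
$$
The target is the law of $k$ points with density proportional to
$$
\prod_{i<j}|x_i-x_j|^2\prod_ih(x_i)\tag{5.3}
$$
with respect to $\sigma^{\otimes k}$.

One step of the chain adds $m=\lceil64M\log(2k)\rceil$ independent points of law $\sigma$ to the current $k$ points. It then selects $k$ items from this list, with probability proportional to (5.3). Repeated points can be merged by adding their weights. The selection is therefore a Sample task with at most $k+m$ nodes.

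**Proposition 5.3.** *Started from any $k$ distinct points of $Z$, the chain is within total variation distance $k2^{-j}$ of the target after $j$ steps.*

*Proof.* Suppose that the current set has the target law, and put the list in random order. The joint density of the list and of the positions of the current set is proportional to (5.3), evaluated at those positions. A step redraws the positions given the list. So the target is stationary.

For the $m$ new points, the matrix $\sum h(x)u(x)u(x)^*$ has mean $m\mathbb I$, and its summands have norm at most $M$. By Lemma A.1, it dominates $\frac m2\mathbb I$ with probability at least $7/8$. On this event, every item of the list has leverage at most $2M/m\le1/8$. Thus a given current item is selected with probability at most $1/4$.

Define the distance between two states to be the number of exchanges that separate them. Take adjacent states $S_0\cup\{x\}$ and $S_0\cup\{x'\}$, and give both the same new points. Let $X_0$ be the common part of the two lists.

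By Lemma A.4, the selection from $X_0\cup\{x\}$ can be coupled with the selection from $X_0$. The two agree unless $x$ is selected, and then they differ by one exchange. The same holds for $x'$. So the expected distance after the step is at most the sum of the selection probabilities of $x$ and $x'$. This also holds if $X_0$ has only $k-1$ distinct points, because both probabilities are then $1$ and neither state moves.

Averaging over the new points bounds the expected distance by $1/2$. By the triangle inequality along a path of exchanges, every step halves the transportation distance. That distance is initially at most $k$, and it bounds total variation. ∎

### 5.3. Instances of small rank or corank

Let $\mathcal T(n)$ bound the cost of any one task on an instance with at most $n$ nodes.

**Proposition 5.4.** *Let $r\ge1$. If an instance with $n$ nodes has rank or corank at most $r$, each task on it costs at most*
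$$
\Lambda^{O(1)}\big(n+\mathcal T(r\Lambda^{O(1)})\big).
$$

*Proof.* By Lemma 2.2(b), we may assume that $k\le r$. The case $k=0$ is trivial. The leverage scores sum to $k$, so Lemma 5.2 applies with $s=r$ and any $k$-set $S$. Every instance that it uses has at most $r\Lambda^{O(1)}$ nodes.

*Sample.* Compute the numbers $q_i$ of Lemma 5.2(a). Put
$$
M=\sum_iq_i,\qquad\sigma(\{z_i\})=q_i/M,\qquad h(z_i)=M|d_i|^2/q_i.
$$
The target (5.3) is then $\mu$. Also $h(z_i)\|u(z_i)\|^2=M\Pi_{ii}/q_i\le M$. Run $\Lambda^2$ steps of the chain in Proposition 5.3.

*Prepare.* Draw $S\sim\mu$ as just described, so that (4.1) holds. Apply Lemma 5.2(b) with this $S$, and prepare the resulting restriction.

*Project.* Apply Lemma 4.2 with $t=1$. ∎

### 5.4. Bound on the running time

**Theorem 5.5 (almost linear time).** *Consider an instance with $N$ nodes, under the conventions of Section 2. A randomized algorithm does each of the following in at most (1.4) bit operations.*

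*(i) It returns a set whose law is within total variation distance $\varepsilon$ of $\mu$.*

*(ii) Given $y$, it returns $\hat y$ with $\|\hat y-\Pi y\|\le\varepsilon\|y\|$, with probability at least $1-\varepsilon$.*

*(iii) It returns all the scores $\Pi_{ii}$ with relative error at most $1/2$, with probability at least $1-\varepsilon$.*

*The same statements hold for the model (1.2), with $DPP(K/\lambda,V)$ in place of $\mu$ and $P$ in place of $\Pi$.*

*Proof.* The last assertion follows from Proposition 3.1. Part (iii) follows from Lemma 5.1 with $\mathcal I'=\mathcal I$. It remains to implement the three tasks. Fix a parameter $t$, chosen below, and first consider an instance with $n>t$ nodes and rank $k\geq1$.

*Step 1: Sample.* Put $r=\min(k,\lceil n/t\rceil)$ and start from any $k$-set. In each round, remove $r$ uniformly chosen elements. Then draw from $\mu$ conditioned on containing the remaining elements. By Lemma 2.2(a), this is a Sample task of rank $r$, and Proposition 5.4 applies.

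By Lemma A.3 and the data processing inequality, a round multiplies the relative entropy with respect to $\mu$ by at most $1-r/k\le1-1/t$. Step 5 shows that all logarithms of multipliers have modulus at most $e^{O(\Lambda)}$. By (2.1), the initial relative entropy is therefore at most $e^{O(\Lambda)}$. After $O(t\Lambda^2)$ rounds, Pinsker's inequality bounds the total variation error by $\delta$.

*Step 2: Prepare.* Draw $S\sim\mu$ by Step 1. Let $\mathcal I_t$ be obtained by multiplying $d_i$ by $t$ for $i\in S$. Its Gram matrix lies between $G$ and $t^2G$. By Theorem 4.1, condition (4.1) holds, and Lemma 5.2 applies to $\mathcal I_t$ with
$$
s=n/t+\Lambda^2\le(n/t)\Lambda^{O(1)}.
$$
Every task that the lemma calls has corank at most $(n/t)\Lambda^{O(1)}$, so it is handled by Proposition 5.4. The output $\mathcal I'$ has the same bound on its corank. As a reweighted restriction of $\mathcal I$, it has $\rho_i=t$ on $S$ and
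$$
\tfrac12G\preceq G'\preceq\tfrac32t^2G.
$$
Prepare $\mathcal I'$ by Proposition 5.4.

*Step 3: Project.* Apply Lemma 4.2. It makes $t\Lambda^{O(1)}$ calls to Project on $\mathcal I'$, each handled by Proposition 5.4.

*Step 4: the recursion.* Step 1 does not call Prepare or Project on $\mathcal I$, so the construction is not circular. Together, the three steps give an absolute constant $c$ such that
$$
\mathcal T(n)\le t\Lambda^c\big(n+\mathcal T(n\Lambda^c/t)\big)\qquad(n>t).\tag{5.4}
$$

For $n\le t$, sample by the chain of Step 1 with $r=1$. It needs $O(n\Lambda^2)$ rounds, and its transition probabilities are read off from (2.1). To project, form $T_S$ for a sample $S$ and compute $T_S(T_S^*T_S)^{-1}T_S^*$ directly. By (4.1), the spectrum of $T_S^*T_S$ lies in $[1,e^{2\Lambda^2}]$. Hence $\mathcal T(n)\le(t\Lambda)^{O(1)}$ for $n\le t$.

Choose
$$
t=\Lambda^c\exp\sqrt{\log N\log\Lambda}.
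$$
The number of levels $D$ satisfies $(t/\Lambda^c)^{D-1}\le N$, so $D\le1+\sqrt{\log N/\log\Lambda}$. Level $j$ of (5.4) contributes at most $Nt\Lambda^{c(2j+1)}$. There are at most $(t\Lambda^c)^D\le Nt\Lambda^{2cD}$ base cases. The total is at most $N(t\Lambda)^{O(1)}\Lambda^{2cD}$, which is (1.4).

*Step 5: precision and failure probability.* Every instance that occurs is obtained from the input by $O(D)=O(\Lambda)$ reweighted restrictions, conditionings and dualizations. Its nodes are input nodes. Each operation increases the modulus of the logarithms of the multipliers by $O(N\Lambda)$. These logarithms therefore stay below $e^{O(\Lambda)}$.

A chain of nested Project calls starts with accuracy $\varepsilon$ or $e^{-2\Lambda^2}$. It passes through Lemma 4.2 at most $O(\Lambda)$ times, and loses a factor $e^{O(\Lambda^2)}$ each time. Every requested accuracy is thus at least $e^{-O(\Lambda^3)}\ge e^{-\Lambda^4}$. The rounding of the multipliers is far below this level.

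Stop with failure whenever a stated size bound is exceeded, so that (1.4) holds in the worst case. The algorithm then makes at most $e^{O(\Lambda)}$ calls. Each call has negligible error when the calls it makes are correct. By induction over the call tree, each Sample call can be coupled with an exact sample, and the errors add. Their sum is at most $e^{O(\Lambda)}e^{-\Lambda^2}$, which is at most $\varepsilon$ when $\Lambda_0$ is large enough. ∎

### 5.5. Application: eigenvalues of random normal matrices

**Corollary 5.6.** *Fix a real function $Q\in C^2(\mathbb C)$ with $Q(z)/\log|z|\to\infty$ as $|z|\to\infty$. Suppose that $Q(z)$ can be computed with error $2^{-b}$ in time polynomial in $b$ and $\log(2+|z|)$. Consider the law on $\mathbb C^k$ with density proportional to*
$$
\prod_{i<j}|z_i-z_j|^2\prod_ie^{-kQ(z_i)}.
$$
*For $k\ge2$, it can be sampled within total variation distance $\varepsilon$ in time*
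$$
k\cdot\exp\!\Big(O\big(\sqrt{\log k\,\log\log(k/\varepsilon)}\big)\Big)\cdot\log^{O(1)}(k/\varepsilon).
$$
*The constants depend on $Q$. Each output point is given by its leading digits, and further digits are generated on demand.*

*Proof.* Let $\sigma$ have density $\pi^{-1}(1+|z|^2)^{-2}$, and let $h=\pi(1+|z|^2)^2e^{-kQ}$. We claim that (5.2) holds with $M=O(k)$. The quantity $\|u(z)\|^2$ is the maximum of $|g(z)|^2$ over polynomials of degree less than $k$ with $\int|g|^2e^{-kQ}=1$. Fix such a $g$.

For $|z_0|\le R$, let $a\ge0$ bound $\Delta Q$ from above on the disc of radius $R+1$. The function
$$
|g(z)|^2\exp\big(-kQ(z)+ka|z-z_0|^2/4\big)
$$
has a subharmonic logarithm there, so it is subharmonic. Averaging over the disc of radius $k^{-1/2}$ about $z_0$ gives
$$
|g(z_0)|^2e^{-kQ(z_0)}\le e^{a/4}k/\pi.
$$

Apply this on the unit circle, and then apply the maximum principle to $g(z)/z^{k-1}$ outside it. With $Q_1=\max_{|z|=1}Q$, we get for $|z|\ge1$
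$$
|g(z)|^2e^{-kQ(z)}\le O(k)\exp\big(k(Q_1+2\log|z|-Q(z))\big).
$$
Outside a fixed disc, the right side is $O(k|z|^{-4})$. The two bounds prove the claim.

Start from $k$ independent points of law $\sigma$, and run $O(\log(k/\varepsilon))$ steps of the chain in Proposition 5.3. Each step is a Sample task with $O(k\log k)$ nodes. With probability at least $1-\varepsilon/4$, all the points drawn have modulus at most $(k/\varepsilon)^{O(1)}$ and mutual distances at least $(\varepsilon/k)^{O(1)}$. Scaling them into the unit disc does not change (2.1). Theorem 5.5 now applies with $B=\log^{O(1)}(k/\varepsilon)$. ∎

The potential $Q(z)=|z|^2$ gives the eigenvalues of a matrix with independent complex Gaussian entries of variance $1/k$.

## 6. Discussion and conclusion

For polynomial and rational models in the plane, determinantal sampling and penalized regression cost no more than interpolation, up to a factor $N^{o(1)}$. Regression supplies the leverage scores that the sampler needs, and the sampler supplies the preconditioner that regression needs.

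The result has three limitations. The sampler is approximate, although its accuracy enters only through $\Lambda$. We have not optimized the subpolynomial factor or run experiments, and we make no claim about practical speed. Finally, Theorem 4.1 holds for every design, but the recursion also needs fast interpolation after conditioning and dualization. We have not established this for the Gaussian and thin-plate spline kernels on $\mathbb R^d$ that are used in [17].

## Appendix

### A.1. Useful results

**Lemma A.1 (matrix Chernoff bound [26]).** *Let $Y$ be a sum of independent positive semi-definite $k\times k$ matrices, each of norm at most $R$, with $\mathbb EY=m\mathbb I$. Then*
$$
\Pr(\lambda_{\min}(Y)\le m/2)\le ke^{-m/(8R)},\qquad\Pr(\lambda_{\max}(Y)\ge3m/2)\le ke^{-m/(12R)}.
$$

**Lemma A.2 (random signs [1]).** *Let $x$ be a real vector, and let $h_1,\dots,h_m$ be independent uniform sign vectors. With probability at least $1-2e^{-m/100}$, the average of the numbers $(x^\top h_j)^2$ is within $\|x\|^2/4$ of $\|x\|^2$.*

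**Lemma A.3 (entropy contraction [12]).** *Let $\mu$ be a strongly log-concave law on $k$-sets, and let $D_r$ remove $r$ uniformly chosen elements. For every law $\mu'$ on the support of $\mu$,*
$$
\mathrm{KL}(\mu'D_r\,\|\,\mu D_r)\le(1-r/k)\,\mathrm{KL}(\mu'\,\|\,\mu).
$$

In [12], the passage from $j$-sets to $(j-1)$-sets is shown to contract relative entropy by the factor $(j-1)/j$. The lemma is the product of these bounds. It applies to (2.1), because the generating polynomial is proportional to $\det(\sum_ix_iv_iv_i^*)$. This polynomial is real stable, and hence strongly log-concave.

**Lemma A.4 (one-exchange coupling [23]).** *Let $S$ follow a projection DPP on a finite set, and suppose that $\Pr(x\in S)<1$. There is a coupling with a set $S'$ that has the law of $S$ given $x\notin S$. Under this coupling, $S'=S$ when $x\notin S$, and $S'\supset S\setminus\{x\}$ otherwise.*

Indeed, on the remaining items, the two conditional laws are projection DPPs. Given $x\in S$, the subspace is $\{w\in W:w_x=0\}$. Given $x\notin S$, it is the image of $W$ under deletion of the coordinate $x$. The first subspace is contained in the second. Lyons [23] proves that nested subspaces give stochastically ordered DPPs, and Strassen's theorem supplies the coupling.

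### A.2. Proof of Lemma 3.2

We use the simplest form of the multipole method [19]. Build a quadtree of depth $B+O(1)$, storing only occupied squares. At its last level, no two nodes lie in the same or adjacent squares.

For a target $z_i$, consider the squares that are not adjacent to the square of $z_i$ at their level, but whose parents are adjacent to its parent. There are $O(1)$ of them per level, and they partition the other nodes. If such a square has centre $c$ and contains $z_j$, then $\zeta=(z_j-c)/(z_i-c)$ has modulus at most $1/2$. Moreover,
$$
\frac1{z_i-z_j}=\frac1{z_i-c}\sum_{l\ge0}\zeta^l,\qquad\log(z_i-z_j)=\log(z_i-c)-\sum_{l\ge1}\frac{\zeta^l}l\pmod{2\pi\mathrm i}.
$$
Truncate both series after $O(B+\log(n/\eta'))$ terms, and precompute the moments of each square, normalized by its side length. In time $n\cdot(B+\log(n/\eta'))^{O(1)}$ we obtain

- all the sums $\sum_{j\ne i}c_j/(z_i-z_j)$, for given charges $c_j$, with error $\eta'\max_j|c_j|$;
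- all the sums $\sum_{j\in U\setminus i}\log(z_i-z_j)$, for a given set $U$, with error $\eta'$.

The logarithmic sums prove (a). They also give the numbers $a_i$ and $b_j$ of (3.1) with relative error $O(\eta')$. Since $|z_i-z_j|\le2$, we have
$$
\|e_i^*T_S\|\ge\tfrac12|a_i|\max_j|b_j|\quad(i\notin S),\qquad\|T_S\|\ge\tfrac12\max_i|a_i|\max_j|b_j|.
$$
For (b), use the charges $b_jx_j$. For (c), use the charges $a_i\overline{y_i}$ and conjugate the result. In both cases, it suffices to take $\eta'$ to be a small constant times $\eta/n^2$. ∎

### A.3. Proof of Lemma 4.2

Use the values on $S$ as coordinates, and write $T=T_S$. Then
$$
G=T^*T,\qquad\mathbb I\preceq G\preceq e^{2\Lambda^2}\mathbb I,\qquad\Pi=TG^{-1}T^*.
$$
The design matrix of $\mathcal I'$ has the block $t\mathbb I$ on $S$, so $G'^{-1}=t^{-2}\Pi'_{SS}$. One Project call on $\mathcal I'$ therefore applies $G'^{-1}$.

The matrix $H=G'^{-1}G$ is self-adjoint for the inner product defined by $G$. Its spectrum lies in $[a,b]=[2/(3t^2),2]$. Put
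$$
Y=\frac{(a+b)\mathbb I-2H}{b-a},\qquad\gamma=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\le1-\frac1{2t}.
$$
Let $C_j$ be the Chebyshev polynomials of the first kind. The series for the Poisson kernel gives
$$
\Pi y=TH^{-1}x_0=\frac1{\sqrt{ab}}\,T\Big(x_0+2\sum_{j\ge1}\gamma^jC_j(Y)x_0\Big),\qquad x_0=G'^{-1}T^*y.
$$
Each $C_j(Y)$ is a contraction in the norm defined by $G$. That norm is within a factor $e^{\Lambda^2}$ of the Euclidean norm. Hence $J=O\big(t(\Lambda^2+\log(1/\eta))\big)$ terms give a truncation error of at most $\eta\|y\|/2$.

Compute $x_j=C_j(Y)x_0$ from $x_1=Yx_0$ and $x_{j+1}=2Yx_j-x_{j-1}$. Each step applies $T$, $T^*$ and $\Pi'$ once. Suppose that these products are computed with accuracy $\eta'$. As long as the computed iterates have norm at most $e^{O(\Lambda^2)}\|y\|$, each step adds an error of at most $\eta'e^{O(\Lambda^2)}\|y\|$.

An added error is carried to later steps by a Chebyshev polynomial of the second kind in $Y$, which has norm at most $J+1$ in the norm defined by $G$. Since $J\le e^{O(\Lambda)}$, we can choose $\eta'=\eta e^{-O(\Lambda^2)}$ so that, by induction, the iterates stay bounded. With the same choice, the total rounding error is at most $\eta\|y\|/2$. Lemma 3.2 gives the stated time. ∎

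## References

[1] D. Achlioptas, *Database-friendly random projections: Johnson–Lindenstrauss with binary coins*, J. Comput. System Sci. 66 (2003).

[2] N. Anari and M. Dereziński, *Isotropy and log-concave polynomials: accelerated sampling and high-precision counting of matroid bases*, FOCS 2020.

[3] N. Anari, Y. P. Liu and T.-D. Vuong, *Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence*, FOCS 2022.

[4] H. Avron and C. Boutsidis, *Faster subset selection for matrices and applications*, SIAM J. Matrix Anal. Appl. 34 (2013).

[5] S. Barthelmé, N. Tremblay and P.-O. Amblard, *A faster sampler for discrete determinantal point processes*, arXiv:2210.17358.

[6] S. Barthelmé, N. Tremblay, K. Usevich and P.-O. Amblard, *Determinantal point processes in the flat limit: extended L-ensembles, partial-projection DPPs and universality classes*, preprint, 2020.

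[7] A. Belhadji, R. Bardenet and P. Chainais, *A determinantal point process for column subset selection*, J. Mach. Learn. Res. 21 (2020).

[8] P. D. Brubeck, Y. Nakatsukasa and L. N. Trefethen, *Vandermonde with Arnoldi*, SIAM Rev. 63 (2021).

[9] R. Bubley and M. Dyer, *Path coupling: a technique for proving rapid mixing in Markov chains*, FOCS 1997.

[10] D. Chafaï and G. Ferré, *Simulating Coulomb and log-gases with hybrid Monte Carlo algorithms*, J. Stat. Phys. 174 (2019).

[11] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, *Uniform sampling for matrix approximation*, ITCS 2015.

[12] M. Cryan, H. Guo and G. Mousa, *Modified log-Sobolev inequalities for strongly log-concave distributions*, Ann. Probab. 49 (2021).

[13] M. Dereziński, D. Calandriello and M. Valko, *Exact sampling of determinantal point processes with sublinear time preprocessing*, NeurIPS 2019.

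[14] M. Dereziński and M. K. Warmuth, *Reverse iterative volume sampling for linear regression*, J. Mach. Learn. Res. 19 (2018).

[15] I. Dumitriu and A. Edelman, *Matrix models for beta ensembles*, J. Math. Phys. 43 (2002).

[16] A. Dutt, M. Gu and V. Rokhlin, *Fast algorithms for polynomial interpolation, integration, and differentiation*, SIAM J. Numer. Anal. 33 (1996).

[17] M. Fanuel, J. Schreurs and J. A. K. Suykens, *Determinantal point processes implicitly regularize semi-parametric regression problems*, arXiv:2011.06964.

[18] A. Gopal and L. N. Trefethen, *Solving Laplace problems with corner singularities via rational functions*, SIAM J. Numer. Anal. 57 (2019).

[19] L. Greengard and V. Rokhlin, *A fast algorithm for particle simulations*, J. Comput. Phys. 73 (1987).

[20] J. B. Hough, M. Krishnapur, Y. Peres and B. Virág, *Determinantal processes and independence*, Probab. Surv. 3 (2006).

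[21] A. Jambulapati and A. Sidford, *Ultrasparse ultrasparsifiers and faster Laplacian system solvers*, SODA 2021.

[22] I. Koutis, G. L. Miller and R. Peng, *Approaching optimality for solving SDD linear systems*, FOCS 2010.

[23] R. Lyons, *Determinantal probability measures*, Publ. Math. Inst. Hautes Études Sci. 98 (2003).

[24] D. A. Spielman and N. Srivastava, *Graph sparsification by effective resistances*, SIAM J. Comput. 40 (2011).

[25] D. A. Spielman and S.-H. Teng, *Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems*, SIAM J. Matrix Anal. Appl. 35 (2014).

[26] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012).

[27] H. Wilber, E. N. Epperly and A. H. Barnett, *A superfast direct inversion method for the nonuniform discrete Fourier transform*, preprint, 2024.
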